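# Exponential Convergence of Backward Reachable Sets Is $C^1$-Generic for Nonlinear Control Systems with Full-Dimensional Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast backward reachable sets converge for discrete-time nonlinear systems with both control inputs and disturbances. The set of possible next states is full-dimensional and described by one $C^1$ inequality. The safe set is compact, possibly nonconvex, and described by polynomial inequalities that satisfy a constraint qualification. In every dimension, we prove that for a $C^1$-open and dense set of such systems, the outside-in algorithm converges exponentially in Hausdorff distance to the maximal robust controlled invariant set. Likewise, the inside-out algorithm, started from a set that is invariant with a margin, converges exponentially to its limit. Both limits are locally Lipschitz functions of the system. For a residual set of systems, the disturbance levels at which exponential convergence fails have Hausdorff dimension zero.

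## I. Introduction

Robust controlled invariant sets (RCISs) are the standard certificates of safety for constrained systems, and they are usually computed by backward reachability. The *outside-in* algorithm shrinks the safe set toward the maximal RCIS [2]. The *inside-out* algorithm enlarges a known RCIS [3], [4]. Backward reachable sets also describe the domain of a model predictive controller with an invariant terminal set [5], and they underlie safety filters [6]. Their convergence rate therefore determines how many iterations, or how long a horizon, a given accuracy requires. In many of these applications the dynamics are nonlinear.

For linear systems with convex constraints, exponential convergence is known. Cwikel and Gutman [7] obtain it for controllable systems without disturbances. Liu and Ozay [1] obtain it with disturbances, provided that the initial RCIS lies in the interior of one of its backward reachable sets. They use a similar analysis to bound the value of preview [8]. These arguments rely on convex combinations of trajectories. For nonlinear systems, there are approximation results that do not give an exponential rate [9]. There are also stability criteria for problems with a single decision maker, which assume hyperbolicity or a related sign condition [10]–[12]. These works leave open whether exponential convergence is the rule or the exception when a controller plays against a disturbance.

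Our main contribution is to show that it is the rule. Consider $x(t+1)=f(x(t),u(t),d(t))$, where $d$ ranges over a ball in $\mathbb R^n$ and $f(x,u,\cdot)$ is an embedding. Fix a compact safe set given by polynomial inequalities with a constraint qualification, such as a polytope with nonempty interior. For a $C^1$-open and dense set of maps $f$, the outside-in algorithm converges exponentially and its limit is a locally Lipschitz function of $f$. The same holds for the inside-out algorithm started from an RCIS with a margin. The numbers of states and inputs are arbitrary, and no convexity, controllability or hyperbolicity is assumed. The perturbations that give density may change the way the disturbance enters $f$.

Section II sets up the problem. Section III states the results, and Section IV explains the three steps of the proof. Section V works out an example, Section VI discusses related work, and Section VII concludes. Complete proofs are in the Appendix.

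**Notation:** We write $\xi=(x,u)$ and $\pi(\xi)=x$. The norm $\|\cdot\|$ is Euclidean, and $d_H$ is the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. Interior, closure and boundary are denoted by $int$, $cl$ and $\partial$. For a function $c$ on a compact set, $\|c\|_0=\max|c|$ and $\|c\|_1=\|c\|_0+\max\|\nabla c\|$. Vector inequalities are componentwise. A set is *residual* if it contains a countable intersection of open dense sets.

## II. Preliminaries

The state-input constraints are given by the *safe set*
$$S=\{\xi\in\mathbb R^{n+m}\mid h_i(\xi)\le 0\text{ for all }i\},$$
with finitely many functions $h_i$.

**Definition 1.** An *inward field* is a smooth vector field of the form $V(x,u)=(v(x),w(x,u))$ such that $\nabla h_i(\xi)\cdot V(\xi)<0$ whenever $\xi\in S$ and $h_i(\xi)=0$.

**Assumption 1.** The set $S$ is nonempty and compact, the $h_i$ are polynomials, and an inward field exists.

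If the $h_i$ are convex and all negative at some $\xi^*$, then $V(\xi)=\xi^*-\xi$ is inward. An inward field also exists if $S=X\times U$ and each factor satisfies the Mangasarian–Fromovitz condition. Thus smooth obstacles are allowed.

Fix a compact convex set $\Xi\supseteq S$ and a closed ball $Y\subset\mathbb R^n$ with $\pi(S)\subset int(Y)$. Let $\Omega=\Xi\times Y$. A continuous function $c:\Omega\to\mathbb R$ defines the system
$$x(t+1)\in F_c(x(t),u(t)),\qquad F_c(\xi)=cl\{y\in Y\mid c(\xi,y)<0\}.\tag{1}$$
The controller picks $u$, and then the disturbance picks the next state. For instance, $c=\|y-f(\xi)\|^2-r^2$ describes $x(t+1)=f(x(t),u(t))+d(t)$ with $\|d(t)\|\le r$, if $Y$ is large enough. Subtracting a positive constant from $c$ raises the disturbance level.

**Definition 2.** The *one-step backward reachable set* of $C\subseteq Y$ is
$$Pre_c(C)=\pi\{\xi\in S\mid c(\xi,y)\ge0\text{ for all }y\in Y\setminus C\}.\tag{2}$$
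The set $C$ is an *RCIS* of $c$ if $C\subseteq Pre_c(C)$. It is an RCIS *with a margin* if it is an RCIS of $c-\sigma$ for some $\sigma>0$.

For closed $C$, the condition in (2) says that $F_c(\xi)\subseteq C$, so these are the usual notions. The set $Pre_c(C)$ is always compact, and it grows with $C$ and with $c$.

Let $C_k(c)=Pre_c^k(C_0)$. We consider two choices of $C_0$.

**The outside-in algorithm:** Take $C_0=\pi(S)$. The sets decrease, and we put $C_\infty(c)=\bigcap_kC_k(c)$. This set contains every RCIS. It is itself an RCIS, as one sees by taking a limit point of the inputs that certify $x\in C_k(c)$. Hence it is the maximal RCIS $C_{max}(c)$, and it is a fixed point of $Pre_c$.

**The inside-out algorithm:** Take as $C_0$ an RCIS with a margin, called the *seed*. The sets increase, and $C_\infty(c)=\bigcup_kC_k(c)$ is an RCIS.

In both cases $d_H(C_k(c),C_\infty(c))\to0$ by compactness.

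Once an algorithm, and a seed if needed, has been fixed, we call a continuous function $c$ *admissible* if $c>0$ on $S\times\partial Y$ and, in the inside-out case, the seed is an RCIS of $c$ with a margin. The set $\mathcal A$ of admissible functions is open for $\|\cdot\|_0$. If $c\in\mathcal A$ and $c\le c'$, then $c'\in\mathcal A$ and $C_\infty(c)\subseteq C_\infty(c')$.

We address the following questions.

> *For a typical nonlinear system, (i) how fast does $C_k$ converge, and (ii) how sensitive is its limit to errors in the model?*

## III. Main Result

We begin with a scalar example, which shows that the theorem of [1] does not extend to all nonlinear systems.

**Example 1.** Let $g(x)=x-\frac23x^3+\frac15x^5$, so that $g'(x)=(x^2-1)^2$. Consider
$$x(t+1)=x(t)+g(x(t))+u(t)+d(t),\qquad |d(t)|\le r,$$
with $S=[-2,2]\times[-1,1]$ and $0<r\le\frac12$. The set $C_0=[-0.6,0.6]$ is an RCIS with a margin. Its backward reachable sets are $C_k=[-\ell_k,\ell_k]$, where
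$$\ell_{k+1}+g(\ell_{k+1})=\ell_k+1-r.$$
They converge to $C_{max}=[-\ell,\ell]$ with $g(\ell)=1-r$, and $C_0\subset int(C_1)$. So every hypothesis of [1] holds except linearity.

*Case 1:* If $r\ne7/15$, then $g'(\ell)>0$. The error decays exponentially, with asymptotic ratio $1/(1+g'(\ell))$.

*Case 2:* If $r=7/15$, then $\ell=1$. The error $e_k=1-\ell_k$ satisfies $e_k=e_{k+1}+\frac43e_{k+1}^3+O(e_{k+1}^4)$. Hence $e_k\sim\sqrt{3/(8k)}$.

Here slow convergence comes from one neutral boundary point, and a small change of the system removes it. In higher dimensions the boundary need not be smooth. It may carry infinitely many recurrent trajectories, along which both players have several optimal moves. Our main result is that a small change still suffices.

**Theorem 1.** *Under Assumption 1, fix either the outside-in algorithm, or the inside-out algorithm together with a seed. There is a $C^1$-open and dense subset $\mathcal G$ of $\mathcal A\cap C^1(\Omega)$ with the following property. Each $c\in\mathcal G$ has a $C^1$-neighborhood $\mathcal U$ and constants $N_0,M,\sigma>0$ and $\theta\in(0,1)$ such that, for all $c',c''\in\mathcal U$:*

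*(a) $d_H(C_k(c'),C_\infty(c'))\le M\theta^k$ for all $k\ge N_0$.*

*(b) $d_H(C_\infty(c'),C_\infty(c''))\le M\|c'-c''\|_0$.*

*(c) In the outside-in case, every RCIS $R$ of $c'$ that contains $C_{max}(c'-\sigma)$ satisfies $d_H(Pre_{c'}^k(R),C_{max}(c'))\le M\theta^k$ for all $k\ge0$.*

Thus accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations, uniformly over nearby systems. Since $\mathcal G$ is open, the polynomials in $\mathcal G$ are also dense.

For a nonlinear system, the inside-out limit may be smaller than $C_{max}$, since there may be a safe region from which the seed cannot be reached. Part (c) says that, generically, all sufficiently large seeds do lead to $C_{max}$.

The theorem can be restated for difference equations. Let $D$ be the closed unit ball of $\mathbb R^n$, and fix $r_1>1$. Let $\mathcal F$ be the set of $C^1$ maps $f:\Xi\times r_1D\to\mathbb R^n$ such that each $f(\xi,\cdot)$ is injective with invertible Jacobian. For the inside-out algorithm, fix a compact seed, and keep only those $f$ for which it is an RCIS against $d\in rD$ for some $r\in(1,r_1]$.

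**Corollary 1.** *Under Assumption 1, consider the systems $x(t+1)=f(x(t),u(t),d(t))$, $d(t)\in D$, with $f\in\mathcal F$. Conclusions (a) and (b), with $f$ in place of $c$, hold on a $C^1$-open and dense subset of $\mathcal F$.*

An open dense set of parameters can have small measure. The next theorem excludes this for the disturbance level of a generic system, and it treats all seeds at once.

**Theorem 2.** *Under Assumption 1, there is a residual subset of $C^1(\Omega)$ whose members $c$ have the following property. There is a set $E_c\subset\mathbb R$ of Hausdorff dimension zero such that, whenever $t\notin E_c$ and $c-t>0$ on $S\times\partial Y$, the outside-in algorithm for $c-t$ converges exponentially in Hausdorff distance. So does the inside-out algorithm started from any RCIS of $c-t$ with a margin.*

## IV. Proof of the Main Result

Assumption 1 is in force from now on, and one algorithm is fixed. The proof has three steps.

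The first step is a sufficient condition for exponential convergence. It involves only the transitions that are barely safe. For $c\in\mathcal A$ and small $\tau>0$, let $K_\tau(c)$ be the set of $(\xi,y)\in S\times Y$ such that
$$|c(\xi,y)|\le\tau,\qquad y\notin C_\infty(c-\tau),\qquad c(\xi,\cdot)\ge-\tau\ \text{ on }Y\setminus C_\infty(c+\tau).\tag{3}$$
These sets shrink as $\tau$ decreases. The *contact set* is the compact set $K(c)=\bigcap_{\tau>0}cl(K_\tau(c))$.

**Definition 3.** A function $c\in\mathcal A\cap C^1(\Omega)$ is *regular* if there is an inward field $V=(v,w)$ such that
$$\alpha>0\quad\text{and}\quad\alpha+\beta>0\quad\text{on }K(c),\tag{4}$$
where $\alpha(\xi,y)=\nabla_\xi c\cdot V(\xi)$ and $\beta(\xi,y)=\nabla_yc\cdot v(y)$.

In words, moving a barely safe pair $\xi$ along $V$ creates slack, even if the target set is moved along $v$ at the same time.

**Theorem 3.** *The regular functions form a $C^1$-open set, and each of them satisfies the conclusions of Theorem 1.*

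The key estimate concerns the flow $\Phi_s$ of $v$. For sets $C$ near the limit and small $s$, it states that $\Phi_{\theta s}(Pre_c(C))\subseteq Pre_c(\Phi_s(C))$ with $\theta<1$. So $Pre_c$ is a contraction when distances between sets are measured in flow time.

It remains to show that regular functions are dense. The difficulty is that the contact set moves in an unknown way when the system is perturbed. The second step avoids this difficulty by passing to functions of the form
$$\tilde c(\xi,y)=\min_{1\le j\le J}\big(a_j(\xi)+b_j(y)\big),\tag{5}$$
with polynomials $a_j$ and $b_j$.

**Theorem 4.** *Let $\tilde c$ be as in (5), and let $I$ be an open interval such that $\tilde c-t\in\mathcal A$ for all $t\in I$. For all but finitely many $t\in I$, there is an inward field $V=(v,w)$ such that*
$$\nabla a_j(\xi)\cdot V(\xi)\ge\tfrac12,\qquad\nabla a_j(\xi)\cdot V(\xi)+\nabla b_j(y)\cdot v(y)\ge\tfrac12\tag{6}$$
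*whenever $(\xi,y)\in K(\tilde c-t)$ and $j$ attains the minimum in (5) at $(\xi,y)$.*

The reason is that $Pre_{\tilde c-t}(C)$ depends on $C$ only through the $J$ numbers $\inf_{Y\setminus C}b_j$. The infinite-horizon problem is then a semialgebraic fixed-point problem in $\mathbb R^J$, whose solution is differentiable in $t$ outside a finite set. The field $V$ approximates the velocity at which the solution moves as $t$ grows.

The third step approximates a given system by one of the form (5) and then smooths the minimum. The inequalities (6) survive the smoothing because they are linear in the gradient.

**Theorem 5.** *Let $c\in C^1(\Omega)$, let $T$ be a compact interval with $c-t\in\mathcal A$ for all $t\in T$, and let $\epsilon>0$. There is a finite set $E\subset\mathbb R$ such that, for every open set $O\supseteq E$, there is a function $c'$ with $\|c'-c\|_1<\epsilon$ for which $c'-t$ is regular for all $t\in T\setminus O$.*

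*Proof of Theorem 1.* Let $\mathcal G$ be the set of regular functions. By Theorem 3, only density remains. Given $c\in\mathcal A\cap C^1(\Omega)$ and a small $\epsilon$, apply Theorem 5 with $T=[0,\epsilon]$. Pick $t\in T\setminus E$ and $O=\mathbb R\setminus\{t\}$. Then $c'-t$ is regular and lies within $2\epsilon$ of $c$. ∎

## V. Example

We check that regularity separates the two cases of Example 1 exactly. Put $z=x+g(x)+u$, $c=(y-z)^2-r^2$ and $Y=[-7,7]$. The half-width $\ell$ is continuous and strictly decreasing in $r$. Hence the contact set consists of the triples with $(x,u)\in S$ and $(z,y)=\pm(\ell-r,\ell)$. On the part with the plus sign,
$$\alpha=-2r\big((1+g'(x))v(x)+w(x,u)\big),\qquad\beta=2r\,v(\ell).$$

Let $r\ne7/15$ and $0<\epsilon<\ell g'(\ell)$. For every $\Lambda>0$, the field
$$v=-x,\qquad w=-\epsilon u-\Lambda\Big(u+\sin\frac{\pi z}{2(\ell-r)}\Big)$$
is inward. It gives $\beta<0$ and
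$$\alpha+\beta=2r\big(x(1+g'(x))-\ell+\epsilon u+\Lambda(1+u)\big).$$
At $u=-1$ we have $x=\ell$, and this equals $2r(\ell g'(\ell)-\epsilon)>0$. It is therefore positive near $u=-1$ for every $\Lambda$, and positive elsewhere for large $\Lambda$. The other part of the contact set is symmetric, so $c$ is regular.

If $r=7/15$, then at the contact triple $(1,-1,1)$ every inward field gives $\alpha+\beta=-2r\,w(1,-1)<0$. So $c$ is not regular.

## VI. Discussion

The closest earlier result is that of Liu and Ozay [1]. It covers every linear system with convex compact data that satisfies their interior condition, including systems with low-rank or polytopic disturbances. Theorem 1 does not contain it. Theorem 1 removes linearity and convexity, but requires a smooth full-dimensional disturbance and excludes a nowhere dense set of systems. Our flow $\Phi_s$ takes over the role that scaling plays in [1].

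The margin that we require of the seed is the counterpart of their interior condition. In their setting, suppose that $C_{k_0}$ contains an $\epsilon$-neighborhood of $C_0$. The average $\hat C=(C_1+\dots+C_{k_0})/k_0$ lies between $C_0$ and $C_{k_0}$. It can be steered in one step into $(C_0+\dots+C_{k_0-1})/k_0$, whose $\epsilon/k_0$-neighborhood lies in $\hat C$. So $\hat C$ tolerates a larger disturbance.

Kourliouros et al. [10] consider diffeomorphisms with bounded noise and no control. They prove that a minimal invariant set with smooth boundary persists if an associated boundary map is normally hyperbolic. The works [11], [12] give stability criteria for stationary solutions of convex Hamilton–Jacobi equations. Condition (4) is of a similar kind, but it allows two players and nonsmooth boundaries, and we prove that it holds on an open dense set. For diffeomorphisms without noise, by contrast, hyperbolicity is in general not $C^1$-dense [13].

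Several ingredients of the proof come from elsewhere. Lemma 1 below is a version of the robustness arguments in [4], [9]. Approximation by a minimum of quadratics is the basis of max-plus numerical methods [14], [15]. The use of semialgebraic geometry for parameter-dependent games goes back to Bewley and Kohlberg [16], and Theorem 4 is in the spirit of the nonsmooth Sard theorem of [17]. To our knowledge, it is new to treat the min-plus approximation as a $C^1$-small perturbation of the game and to extract from it a certificate that survives further perturbation.

## VII. Conclusion

For nonlinear control systems with smooth full-dimensional disturbances, and safe sets satisfying Assumption 1, exponential convergence and Lipschitz dependence of the limit hold on a $C^1$-open and dense set. This covers the outside-in algorithm and the inside-out algorithm from a seed with a margin. The proof gives no a priori bound on the rate. We also do not know whether density holds in the $C^2$ topology, for low-rank or polytopic disturbances, or when only $f$ may be perturbed in $f(x,u)+d$.

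## Appendix

### A. Facts from semialgebraic geometry

We use the following standard results [18, Chapters 2, 3 and 7].

**(F1)** A set defined from real polynomial inequalities by Boolean operations and quantifiers over real variables is semialgebraic. A function on an interval with semialgebraic graph is $C^1$ outside a finite set.

**(F2)** Given finitely many semialgebraic subsets of $\mathbb R^N$, there is a decomposition of $\mathbb R^N$ into finitely many $C^1$ cells such that each subset is a union of cells. The cells of $\mathbb R$ are points and open intervals. For $N>1$, the projections of the cells form such a decomposition of $\mathbb R^{N-1}$. Each cell is either the graph of a $C^1$ function over its projection, or the open band between two such functions, which may be $\pm\infty$.

In (F2), a $C^1$ curve in a cell of $\mathbb R^{N-1}$ lifts locally to a $C^1$ curve in any cell above it, through any prescribed point over the curve. For a graph, compose with the defining function. For a band, keep the last coordinate constant.

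### B. Proofs of Theorems 2–5 and Corollary 1

**Lemma 1.** *Let $c\in\mathcal A$, $C_k=C_k(c)$ and $\tau>0$. Partition $Y$ into $N$ pieces such that, for every $\xi\in S$, the function $c(\xi,\cdot)$ varies by at most $\tau$ on each piece. Then for all but at most $N$ indices $k$,*
$$Pre_{c-\tau}(C_i)\subseteq C_{j+1}\subseteq Pre_{c+\tau}(C_i)\quad\text{for all }i,j\in\{k,k+1\}.\tag{7}$$
*If also $c-\tau\in\mathcal A$, then $C_\infty(c-\tau)\subseteq C_k\subseteq C_\infty(c+\tau)$ for all $k>N$.*

*Proof.* The collection of pieces that meet $Y\setminus C_k$ is monotone in $k$, so it changes at most $N$ times. Suppose it is the same for $k$ and $k+1$. Then every point of $Y\setminus C_i$ shares a piece with a point of $Y\setminus C_j$, and conversely. By (2), this gives (7).

Take such an index $k\le N$. In the outside-in case, (7) gives $C_{k+1}\subseteq Pre_{c+\tau}(C_{k+1})$. So $C_{k+1}$ and all later iterates lie in $C_{max}(c+\tau)$. In the inside-out case, (7) gives $Pre_{c-\tau}(C_{k+1})\subseteq C_{k+1}$. Since $C_0\subseteq C_{k+1}$, the set $C_{k+1}$ and all later iterates contain $C_\infty(c-\tau)$. In each case the other inclusion follows from monotonicity. ∎

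**Lemma 2.** *Let $c_i\to c$ uniformly in $\mathcal A$. If $\zeta_i\in K(c_i)$ and $\zeta_i\to\zeta$, then $\zeta\in K(c)$.*

*Proof.* Fix a small $\tau>0$. For large $i$ we have $\|c_i-c\|_0\le\tau$, and hence
$$C_\infty(c-2\tau)\subseteq C_\infty(c_i-\tau),\qquad C_\infty(c_i+\tau)\subseteq C_\infty(c+2\tau).$$
By (3), $K_\tau(c_i)\subseteq K_{2\tau}(c)$. So $\zeta\in cl(K_{2\tau}(c))$ for every small $\tau$. ∎

**Proof of Theorem 3.** Let $c$ be regular, with field $V$. By Lemma 2 and compactness, the same field satisfies (4) for all functions $C^1$-close to $c$. This proves openness.

*The flows.* Since $c=0$ on $K(c)$, we have $K(c)\subset S\times int(Y)$. Using cutoff functions, we may assume that $v$ is supported in $int(Y)$ and that $w$ has compact support, without affecting Definition 1 or (4). Let $\Psi_s$ and $\Phi_s$ be the flows of $V$ and $v$, and let $\nu=\max\|v\|$. For $s\ge0$,
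$$\pi\circ\Psi_s=\Phi_s\circ\pi,\qquad\Psi_s(S)\subseteq S,\qquad\Phi_s(Y)=Y,\qquad\|\Phi_s(x)-x\|\le\nu s.$$

*The constants.* By compactness, there are $\theta\in(0,1)$ and $\kappa,\rho>0$ such that
$$\alpha>\kappa,\qquad\theta\alpha+\beta>\kappa\tag{8}$$
on the closed $\rho$-neighborhood of $K(c)$ in $S\times Y$. Choose $\tau>0$ such that $c-2\tau\in\mathcal A$ and $K_{2\tau}(c)$ lies in the $\rho/2$-neighborhood of $K(c)$. If $K(c)$ is empty, this means that $K_{2\tau}(c)$ is empty.

Let $\mathcal U$ be a neighborhood of $c$ whose members $c'$ satisfy $\|c'-c\|_1\le\tau$ and satisfy (8) on the same set, with $\alpha,\beta$ computed from $c'$. Call a set $C$ *intermediate* if
$$C_\infty(c-2\tau)\subseteq C\subseteq C_\infty(c+2\tau).$$

*The key inclusion.* We claim that there is $s_0>0$ such that
$$\Phi_{ps}\big(Pre_{c'}(C)\big)\subseteq Pre_{c'-\kappa s}\big(\Phi_{qs}(C)\big)\tag{9}$$
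for all $c'\in\mathcal U$, all intermediate $C$, all $s\in[0,s_0]$, and $(p,q)\in\{(1,0),(\theta,1),(1,1)\}$.

Let $\xi\in S$ satisfy $c'(\xi,\cdot)\ge0$ on $Y\setminus C$, and let $y\in Y\setminus C$. The curve $\gamma(s)=(\Psi_{ps}(\xi),\Phi_{qs}(y))$ stays in $S\times Y$. Since $\Phi_{qs}$ is a bijection of $Y$, it suffices to show that $c'(\gamma(s))\ge\kappa s$.

The speed of $\gamma$ and the gradient of $c'$ are uniformly bounded. So we can choose $s_0\le\tau/(2\kappa)$ such that on $[0,s_0]$ the curve moves by at most $\rho/2$ and $c'\circ\gamma$ changes by at most $\tau/2$. There are two cases.

- If $c'(\xi,y)>\tau$, then $c'(\gamma(s))\ge\tau/2\ge\kappa s$.
- If $0\le c'(\xi,y)\le\tau$, then $(\xi,y)\in K_{2\tau}(c)$, because $C$ is intermediate. So (8) holds along $\gamma$, and $(c'\circ\gamma)'=p\alpha+q\beta>\kappa$.

This proves (9).

*Part (a).* The members of $\mathcal U$ share a Lipschitz constant, so the partitions in Lemma 1 can be chosen independently of $c'$. Let $N_1$ and $N_2$ be their sizes for the tolerances $\tau$ and $\kappa s_0$. Write $C_k=C_k(c')$. By Lemma 1, $C_k$ is intermediate for all $k>N_1$. Moreover, for some $k$ with $N_1<k\le N_1+N_2+1$,
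$$Pre_{c'-\kappa s_0}(C_i)\subseteq C_{j+1}\quad\text{for }i,j\in\{k,k+1\}.$$
By (9) with $(p,q)=(1,0)$, we get $\Phi_{s_0}(C_{i+1})\subseteq C_{j+1}$. Applying (9) repeatedly with $(p,q)=(\theta,1)$ gives
$$\Phi_{\theta^ls_0}(C_{i+1+l})\subseteq C_{j+1+l}\quad\text{for all }l\ge0.$$
Using both orders of $i$ and $j$, we obtain $d_H(C_{k+1+l},C_{k+2+l})\le\nu s_0\theta^l$. In particular, these sets are all empty or all nonempty. With $N_0=N_1+N_2+2$, summation gives
$$d_H(C_l,C_\infty(c'))\le\frac{\nu s_0}{1-\theta}\,\theta^{\,l-N_0}\quad\text{for all }l\ge N_0.$$

*Part (b).* Shrink $\mathcal U$ so that $s=\|c'-c''\|_0/\kappa$ is at most $s_0$ for all $c',c''\in\mathcal U$. Let $A=C_\infty(c-2\tau)$ in the inside-out case and $A=C_\infty(c+2\tau)$ in the outside-in case. Put $A'_k=Pre_{c'}^k(A)$ and $A''_k=Pre_{c''}^k(A)$.

The set $A$ lies between $C_0$ and $C_{N_1+1}(c')$, so $A'_k\to C_\infty(c')$. Also, $A\subseteq Pre_{c'}(A)$ in the inside-out case and $A\supseteq Pre_{c'}(A)$ in the outside-in case. So $A'_k$ lies between $A$ and $C_\infty(c')$, and is intermediate. The same holds for $A''_k$.

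Since $c'-\kappa s\le c''$, inclusion (9) with $(1,0)$ gives $\Phi_s(A'_1)\subseteq A''_1$. Induction, using (9) with $(1,1)$, gives $\Phi_s(A'_k)\subseteq A''_k$ for all $k\ge1$. Exchanging $c'$ and $c''$ and letting $k\to\infty$ yields
$$d_H(C_\infty(c'),C_\infty(c''))\le(\nu/\kappa)\|c'-c''\|_0.$$

*Part (c).* Put $\sigma=\kappa s_0$. The set $C=C_{max}(c')$ is intermediate and is fixed by $Pre_{c'}$. By (9) with $(1,1)$, the set $\Phi_{s_0}(C)$ is an RCIS of $c'-\sigma$, so it lies in $R$. By (9) with $(\theta,1)$ and induction,
$$\Phi_{\theta^ks_0}(C)\subseteq Pre_{c'}^k(R)\subseteq C.$$
The distance in (c) is therefore at most $\nu s_0\theta^k$. ∎

**Proof of Theorem 4.**

*Step 1: Reduction to finite dimension.* For $C\subseteq\pi(S)$, define $Z(C)\in\mathbb R^J$ by $Z_j(C)=\inf_{Y\setminus C}b_j$. For $z\in\mathbb R^J$, let
$$P(t,z)=\pi\{\xi\in S\mid a_j(\xi)+z_j\ge t\text{ for all }j\}.$$
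Both $Z$ and $P(t,\cdot)$ are nondecreasing. By (2) and (5),
$$Pre_{\tilde c-t}(C)=P(t,Z(C)).\tag{10}$$
By (F1), the map $(t,z)\mapsto Z(P(t,z))$ is semialgebraic.

Write $L_t=C_\infty(\tilde c-t)$. We construct sets $R_t$ such that $\{(t,x)\mid t\in I,\ x\in R_t\}$ is semialgebraic and
$$L_t\subseteq R_t\subseteq L_{t'}\quad\text{for all }t'<t\text{ in }I.\tag{11}$$

In the outside-in case, let $R_t$ be the union of the sets $P(t,z)$ over all $z$ with $z\le Z(P(t,z))$. By (10), each of these sets is an RCIS of $\tilde c-t$. The set $L_t=P(t,Z(L_t))$ is one of them. Hence $R_t=L_t$.

In the inside-out case, let $R_t$ be the intersection of the sets $P(t,z)$ over all $z$ with
$$z\ge Z(C_0),\qquad z\ge Z(P(t,z)).\tag{12}$$
By (10), each of these sets contains $C_0$ and contains its own backward reachable set. So it contains $L_t$. Conversely, Lemma 1, applied to $\tilde c-t'$ with $\tau=t-t'$, gives an iterate $C$ with $C_0\subseteq C\subseteq L_{t'}$ and $Pre_{\tilde c-t}(C)\subseteq C$. Then $z=Z(C)$ satisfies (12), so $R_t\subseteq P(t,z)\subseteq C\subseteq L_{t'}$.

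This proves (11). Semialgebraicity follows from (F1) in both cases, since the seed enters only through the constant vector $Z(C_0)$.

Put $\mu(t)=Z(R_t)$. This function is semialgebraic, and it is nonincreasing by (11).

*Step 2: The contact set.* Let $\mu$ be continuous at $t$. By (11), $Z(L_{t\pm\tau})\to\mu(t)$ as $\tau\to0$. By (3), every point of $cl(K_\tau(\tilde c-t))$ satisfies
$$b_j(y)\ge Z_j(L_{t+\tau}),\qquad a_j(\xi)+Z_j(L_{t-\tau})\ge t-\tau\qquad\text{for all }j.$$
Hence on $K(\tilde c-t)$ we have $b_j(y)\ge\mu_j(t)$ and $a_j(\xi)+\mu_j(t)\ge t$, as well as $\tilde c=t$. If $j$ attains the minimum in (5), then $a_j(\xi)+b_j(y)=t$. This forces
$$a_j(\xi)+\mu_j(t)=t,\qquad b_j(y)=\mu_j(t).\tag{13}$$

*Step 3: Pointwise velocities.* Order the coordinates as $(t,x,u)$. Apply (F2) to the subsets of $I\times\mathbb R^{n+m}$ defined by each of the equations
$$a_j(x,u)+\mu_j(t)=t,\qquad b_j(x)=\mu_j(t),\qquad h_i(x,u)=0.\tag{14}$$
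Discard the finitely many $t$ that are point cells of the induced decomposition of $\mathbb R$, or near which $\mu$ is not $C^1$. Fix any remaining $t\in I$.

Given $x$, there is a $C^1$ curve $t'\mapsto(t',x(t'))$ through $(t,x)$ inside the cell of that point. Let $v$ be the derivative of $x(\cdot)$ at $t$. For every $u$, this same curve lifts to a $C^1$ curve $(t',x(t'),u(t'))$ through $(t,x,u)$ inside one cell. Let $w$ be the derivative of $u(\cdot)$ at $t$. Thus $v$ depends only on $x$.

Every equation in (14) that holds at $(t,x,u)$ holds along the curve. Differentiating it gives
$$\begin{aligned}
\nabla a_j(\xi)\cdot(v,w)&=1-\mu_j'(t)&&\text{if }a_j(\xi)+\mu_j(t)=t,\\
\nabla b_j(x)\cdot v&=\mu_j'(t)&&\text{if }b_j(x)=\mu_j(t),\\
\nabla h_i(\xi)\cdot(v,w)&=0&&\text{if }h_i(\xi)=0.
\end{aligned}\tag{15}$$

*Step 4: Gluing.* Fix $\eta>0$. We build a smooth field $V^\eta=(v(x),w(x,u))$ that satisfies (15) with errors less than $\eta$. The first and third lines are required for $\xi\in S$, and the second for $x\in Y$.

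At each point these requirements are convex in $(v,w)$. Also, a constant vector that meets them at one point meets them nearby, because the gradients are continuous and an equation that fails at a point fails near it.

Fix $x_0\in Y$ and its vector $v$ from Step 3. Cover the compact fiber $S\cap\pi^{-1}(x_0)$ by finitely many open sets, on each of which a constant vector $(v,w)$ works. Since $S$ is compact, these sets cover $S\cap\pi^{-1}(O)$ for some neighborhood $O$ of $x_0$. Shrink $O$ so that the second line also holds on it, up to $\eta$. A smooth partition of unity gives a field that works over $O$ and has constant first component $v$.

Now cover $Y$ by finitely many such sets $O$, and combine the corresponding fields by a partition of unity that depends on $x$ alone. The result is $V^\eta$.

*Step 5: Making the field inward.* Let $V_0=(v_0,w_0)$ be the field from Assumption 1. Choose $\lambda>0$ such that, for all $j$, we have $\lambda|\nabla a_j\cdot V_0|\le\frac18$ on $S$ and $\lambda|\nabla b_j\cdot v_0|\le\frac18$ on $Y$. Then choose $\eta\le\frac18$ so small that $\lambda\nabla h_i\cdot V_0<-\eta$ on $S\cap\{h_i=0\}$ for all $i$.

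The field $V=V^\eta+\lambda V_0$ is inward. Write it as $(v,w)$. Under (13),
$$\nabla a_j(\xi)\cdot V(\xi)\ge\tfrac34-\mu_j'(t),\qquad\nabla b_j(y)\cdot v(y)\ge\mu_j'(t)-\tfrac14.$$
Since $\mu_j'(t)\le0$, both inequalities in (6) follow. ∎

**Proof of Theorem 5.** After decreasing $\epsilon$, we can find an open interval $I\supset T$ such that $c'-t\in\mathcal A$ whenever $\|c'-c\|_0<\epsilon$ and $t\in I$.

Choose a polynomial $\hat c$ with $\|\hat c-c\|_1<\epsilon/2$. Let $H>0$ bound the norm of its Hessian on the convex set $\Omega$. For a $\delta$-net $\zeta_1,\dots,\zeta_J$ in $\Omega$, put
$$q_j(\zeta)=\hat c(\zeta_j)+\nabla\hat c(\zeta_j)\cdot(\zeta-\zeta_j)+H\|\zeta-\zeta_j\|^2,\qquad\tilde c=\min_jq_j.$$
Each $q_j$ is a polynomial in $\xi$ plus a polynomial in $y$, so $\tilde c$ has the form (5). By Taylor's theorem,
$$\tfrac H2\|\zeta-\zeta_j\|^2\le q_j(\zeta)-\hat c(\zeta)\le\tfrac{3H}2\|\zeta-\zeta_j\|^2.$$
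Thus $0\le\tilde c-\hat c\le\frac32H\delta^2$. If $j$ attains the minimum at $\zeta$, then $\|\zeta-\zeta_j\|\le\sqrt3\,\delta$, and so $\|\nabla q_j(\zeta)-\nabla\hat c(\zeta)\|\le6H\delta$. Fix $\delta$ with $\frac32H\delta^2+6H\delta<\epsilon/2$. Let $E$ be the finite exceptional set that Theorem 4 gives for $\tilde c$.

Smooth the minimum by setting
$$c^\lambda=-\frac1\lambda\log\sum_je^{-\lambda q_j}.$$
Then $\|c^\lambda-\tilde c\|_0\le(\log J)/\lambda$. The gradient $\nabla c^\lambda$ is a convex combination of the $\nabla q_j$, with weights at most $e^{-\lambda(q_j-\tilde c)}$. This has the following consequence.

(∗) If $\lambda_i\to\infty$ and $\zeta^i\to\zeta$, then every limit point of $\nabla c^{\lambda_i}(\zeta^i)$ is a convex combination of those $\nabla q_j(\zeta)$ for which $q_j(\zeta)=\tilde c(\zeta)$.

By (∗) and compactness, $\|c^\lambda-c\|_1<\epsilon$ for large $\lambda$.

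Let $O\supseteq E$ be open. We claim that for large $\lambda$, the function $c^\lambda-t$ is regular for all $t\in T\setminus O$. Otherwise there are $\lambda_i\to\infty$ and $t_i\to t$ in $T\setminus O$ such that $c^{\lambda_i}-t_i$ is not regular. Take the field $V$ that Theorem 4 gives for $t$. For this field, (4) fails at some $\zeta^i\in K(c^{\lambda_i}-t_i)$. Along a subsequence $\zeta^i\to\zeta$, and $\zeta\in K(\tilde c-t)$ by Lemma 2. By (∗) and (6), the values of $\alpha$ and $\alpha+\beta$ at $\zeta^i$ both have lower limit at least $\frac12$. This is a contradiction. Take $c'=c^\lambda$ with $\lambda$ large. ∎

**Proof of Theorem 2.** Call a set *dyadic* if it is a finite union of half-open dyadic cubes, intersected with $Y$. We consider countably many algorithms: the outside-in algorithm, and the inside-out algorithm for each dyadic seed.

Fix one of them, a compact interval $T$ with rational endpoints, and an integer $i\ge1$. Let $\mathcal O$ be the open set of $c\in C^1(\Omega)$ with $c-t\in\mathcal A$ for all $t\in T$. Let $\mathcal O'\subseteq\mathcal O$ consist of those $c$ for which
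$$\{t\in T\mid c-t\text{ is not regular}\}\tag{16}$$
is covered by finitely many open intervals whose lengths $l_1,l_2,\dots$ satisfy $\sum_kl_k^{1/i}<1/i$.

The set $\mathcal O'$ is open, because regularity is an open property and the uncovered part of $T$ is compact. It is dense in $\mathcal O$ by Theorem 5. So $\mathcal O'\cup(C^1(\Omega)\setminus cl(\mathcal O))$ is open and dense. Intersect these sets over all algorithms, all $T$ and all $i$.

Let $c$ lie in this intersection. Whenever $c\in\mathcal O$, the set (16) has the required cover for every $i$, so it has Hausdorff dimension zero. Let $E_c$ be the union of these countably many sets. For $t\notin E_c$, Theorem 3 gives exponential convergence of each listed algorithm for which $c-t$ is admissible.

Finally, let $C_0$ be any RCIS of $c-t-\sigma$, with $\sigma>0$. Take a dyadic partition of $Y$ so fine that each $c(\xi,\cdot)$ varies by at most $\sigma/2$ on each piece. Let $Q$ be the union of the pieces contained in $C_0$. Every other piece meets $Y\setminus C_0$, so
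$$Q\subseteq C_0\subseteq Pre_{c-t-\sigma/2}(Q).$$
Hence $Q$ is a dyadic seed with a margin, and
$$Pre_{c-t}^k(Q)\subseteq Pre_{c-t}^k(C_0)\subseteq Pre_{c-t}^{k+1}(Q).$$
So the iterates of $C_0$ also converge exponentially. ∎

**Proof of Corollary 1.** The maps that have a neighborhood on which (a) and (b) hold form an open set by definition. We prove density.

Let $f\in\mathcal F$, and take $Y$ so large that its interior contains $\pi(S)$ and the image of $f$. Choose $1<s_1<s_2<r_1^2$. Choose a smooth nondecreasing function $\chi$ with $\chi(s)=s-1$ for $s\le s_1$ that is constant for $s\ge s_2$. Define
$$c_f(\xi,f(\xi,d))=\chi(\|d\|^2)\quad\text{for }d\in r_1D,$$
and set $c_f=\chi(s_2)$ at all other points of $\Omega$. Then $F_{c_f}(\xi)=f(\xi,D)$, so $f$ and $c_f$ have the same backward reachable sets. Also, $c_f$ is admissible.

By the inverse function theorem, $c_f$ is $C^1$, and the map $f'\mapsto c_{f'}$ is defined and $C^1$-continuous near $f$. Differentiating along the segment between two nearby maps $f'$ and $f''$ shows that $\|c_{f'}-c_{f''}\|_0$ is at most a constant times $\|f'-f''\|_0$. By Theorem 3, it therefore suffices to find $f'$ arbitrarily close to $f$ with $c_{f'}$ regular.

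Take a regular $c'$ that is $C^1$-close to $c_f$. Fix a smooth function $\psi(d)$ that equals $1$ near the unit sphere and is supported in a compact annulus inside $\{0<\|d\|^2<s_1\}$. On that annulus, the implicit function theorem gives a scalar function $\varrho(\xi,d)$ with
$$c'\big(\xi,f(\xi,(1+\varrho)d)\big)=\|d\|^2-1.$$
Moreover, $\varrho\to0$ in $C^1$ as $c'\to c_f$. Put $f'(\xi,d)=f(\xi,(1+\psi\varrho)d)$. Then $f'\to f$ in $C^1$.

The functions $c_{f'}$ and $c'$ coincide on a neighborhood of their common zero set. Outside it, they have the same sign and are bounded away from zero. Hence $Pre_{c_{f'}-t}=Pre_{c'-t}$ for all small $|t|$. The two functions therefore have the same contact set and the same gradient on it. So $c_{f'}$ is regular. ∎
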